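\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Lie}{\mathcal{L}}

\title[The sharp number of snapshots for group sparsity]{The Sharp Number of Snapshots for Learning Dynamical Systems via Group Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Trajectories recorded at different parameter values often obey equations with the same few terms. We determine how many snapshots are needed to find these terms from noisy data when no bound on their degree is known. Consider $m$ trajectories in $\R^n$ and an equation with $s$ terms. Under two nondegeneracy conditions on the trajectories, almost every choice of $(n+m)s$ snapshots, with at least $s$ from each trajectory, is enough. The global minimizer of the group-sparse least-squares problem then has the correct support, and it tolerates a level of noise in the states and velocities that does not depend on the size of the monomial dictionary. For all $n\ge2$, $m$ and $s$, the statement is false with one snapshot fewer. Sharing the support therefore lowers the cost per trajectory from $(n+1)s$ to $s+1$. We also address a problem of Schaeffer, Tran and Ward on coercivity of the dictionary on sparse subsets. A trajectory has essentially finitely many minimal relations with a given number of terms, and for rational data an algorithm decides sparse coercivity for all degrees at once. The results apply to the Lorenz system and to the van der Pol limit cycle.
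\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A common way to learn an ordinary differential equation from data is to regress the observed velocities on a dictionary of monomials and to ask for a sparse answer. When the data come from several sources with different bifurcation parameters, Schaeffer, Tran and Ward \cite{STW} proposed to require one support for all sources and to let the coefficients vary. They showed that their thresholding scheme converges to a local minimizer if each dictionary matrix has full column rank. In dimension $n$ and degree $p$, this takes $\binom{n+p}{n}$ snapshots per source. They asked for conditions on the dynamics under which an underdetermined dictionary is still coercive on sparse subsets, and gave such a condition for $n=1$. Two further questions lie behind theirs: how many snapshots single out the correct model, and how many are saved by sharing the support?

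We show that $m$ sources and an equation with $s$ terms require
\begin{equation}\label{eq:count}
(n+m)s
\end{equation}
snapshots in total. This is one snapshot for each of the $ms$ coefficients and one for each of the $ns$ exponents. The count is sufficient for almost all sampling times, and for $n\geq2$ it cannot be lowered in general. Neither the count nor the admissible noise level depends on $p$, so the dictionary may contain every monomial. Exact data would need only $ms+1$ snapshots, since the exponents are integers. Under arbitrarily small noise, each exponent costs as much as a real parameter.

There is a substantial literature on guarantees for the sparse regression approach of \cite{BPK}. In \cite{TW}, exact recovery from corrupted data was proved for chaotic systems. In \cite{STW2}, quadratic systems were recovered from randomly initialized bursts, whose number is proportional to $s$ times the logarithm of the dictionary size. Dependent samples were treated in \cite{HSTW}. More recently, \cite{Shu} related identifiability from an entire trajectory to chaos and conservation laws, \cite{BHOT} proved a zero-one law for the full rank of a finite dictionary, and \cite{GAL} studied how the dynamical regime affects recovery. The finite-sample guarantees in these works concern a fixed finite dictionary.

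Counts that do not involve the degree are known in other settings. In \cite{BT}, an $s$-term polynomial is interpolated from exact values at $2s$ specially chosen points. In \cite{BoT}, exact sparse interpolation at given positive points is shown to be decidable in one variable. In \cite{KW}, sparse univariate polynomials are shown to have finite VC dimension, which controls prediction error. In \cite{Son}, $2r+1$ generic noiseless experiments are shown to suffice for an analytic family with $r$ parameters. These results do not exclude wrong models of increasing degree whose residuals on the data tend to zero. We show that such models can exist below the count \eqref{eq:count} and generically disappear at it.

The proof rests on the observation that terms with distant exponents can cancel at a snapshot only if their logarithms nearly agree there. Each snapshot thus gives one approximate linear equation for the exponents and the logarithms of the coefficients. This viewpoint comes from patchworking and tropical geometry \cite{Viro,Mik}, and the linear systems resemble those for bar-and-body frameworks \cite{WW}. For the coercivity problem we let the exponents be complex and apply B\'ezout's theorem to a Wronskian, as was done for algebraic functions in \cite{BMZ,EZ}. The resulting decision method contrasts with the recent theorem that no algorithm decides whether a polynomial ideal contains a trinomial \cite{BHK}.

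Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:guarantees} contains the recovery theorems. Section~\ref{sec:decision} treats sparse coercivity and shows that our hypotheses are decidable. Examples are given in Section~\ref{sec:examples} and concluding remarks in Section~\ref{sec:conclusion}. The lower bound is proved in the Appendix.

\section{Problem Statement}\label{sec:problem}

For $i=1,\dots,m$, the $i$th \emph{source} is a solution $x^{(i)}:I_i\to\R^n$ of a polynomial system
\[
\dot x=f(x;\lambda^{(i)})
\]
on a bounded open interval $I_i$. It is real analytic. We assume throughout that none of its coordinates vanishes identically. The regression separates over the components of $f$, so we fix one component and write $v_i(t)$ for that component of $\dot x^{(i)}(t)$. With $\N=\{0,1,\dots\}$ and $x^a=x_1^{a_1}\cdots x_n^{a_n}$, we have
\[
v_i(t)=\sum_{a\in S}c^{*(i)}_a\,x^{(i)}(t)^a,\qquad S\subset\N^n,\quad |S|=s\ge1 .
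\]
A \emph{model} is a matrix $C=(c^{(i)}_a)$ with rows indexed by $\N^n$ and finitely many nonzero rows. These rows form its \emph{support}, and their number is $\|C\|_{2,0}$. The true model $C^*$ has support $S$. For exponent vectors, $|a|$ denotes the $\ell^1$ norm.

Source $i$ is sampled at $\ell_i$ times $t_e\in I_i$, indexed by $e\in E_i$. Let $E$ be the disjoint union of the $E_i$. We call $(t_e)\in\prod_i I_i^{\ell_i}$ a \emph{design}, and ``almost every design'' refers to Lebesgue measure. For $e\in E_i$ put $x_e=x^{(i)}(t_e)$ and $v_e=v_i(t_e)$. Data with noise level $\eta$ are pairs $(\tilde x_e,\tilde v_e)$ whose entries differ from those of $(x_e,v_e)$ by at most $\eta$. Errors from numerical differentiation are part of this noise. The residual of a model is
\[
\rho_e(C)=\sum_a c^{(i)}_a\,\tilde x_e^{\,a}-\tilde v_e,\qquad e\in E_i .
\]
The estimator of \cite{STW}, with the dictionary of degree $p\le\infty$, is
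\begin{equation}\label{eq:model}
\boxed{\ \min_{C}\ F(C):=\sum_{e\in E}\rho_e(C)^2+\gamma\|C\|_{2,0},\qquad C\text{ supported in }\{|a|\le p\}.\ }
\end{equation}
We write $D^{(i)}=(x_e^a)_{e\in E_i,\,|a|\le p}$ for the noiseless dictionary matrix and $D^{(i)}_T$ for its columns indexed by $T$.

\begin{definition}
A design is \emph{stable} if there is $\varepsilon>0$ with the following property. For all data with noise level $\varepsilon$, every model $C$, of any degree, with $\|C\|_{2,0}\le s$ and $\max_e|\rho_e(C)|\le\varepsilon$ has support $S$.
\end{definition}

If a design is not stable, then data arbitrarily close to the truth are fitted exactly by a model with at most $s$ terms and the wrong support. In that case no method based on the state--velocity pairs can guarantee the correct support. Adding snapshots preserves stability. The stable designs form an open set, because a small change of the times can be counted as noise.

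Two properties of the dynamics will matter. A \emph{competitor} is a set $T\subset\N^n$ with $|T|\le s$ and $T\ne S$.

\begin{definition}
Source $i$ \emph{rejects} $T$ if the functions $v_i$ and $(x^{(i)})^a$, $a\in T$, are linearly independent on $I_i$. The set of sources that reject $T$ is denoted by $J(T)$. A source is \emph{nondegenerate} if the functions $\dot x_1/x_1,\dots,\dot x_n/x_n$ are linearly independent along it.
\end{definition}

Nondegeneracy says that no product $|x_1|^{w_1}\cdots|x_n|^{w_n}$ with $w\in\R^n\setminus\{0\}$ is conserved. Call a nonzero polynomial that vanishes along a source a \emph{relation}. If a source has no relation with at most $2s$ terms, and its $s$ true coefficients are nonzero, then it rejects every competitor. Both properties are unchanged when $I_i$ is shortened, and neither requires chaos.

\section{Recovery Guarantees}\label{sec:guarantees}

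\begin{theorem}[Sufficient number of snapshots]\label{thm:main}
Suppose that the sources are nondegenerate and that
\begin{equation}\label{eq:hyp}
\sum_{i\in J(T)}\max(\ell_i-s,0)\ \ge\ ns
\end{equation}
for every competitor $T$. Then the stable designs form an open set of full measure. In particular, if every source rejects every competitor, this holds whenever
\[
\ell_i\ge s\ \text{ for all } i\qquad\text{and}\qquad \ell_1+\dots+\ell_m\ge (n+m)s .
\]
\end{theorem}

Thus $(n+1)s$ snapshots suffice for one source, and $s+1$ per source suffice once $m\ge ns$. Even with $S$ known, each source needs $s$ snapshots to determine its coefficients.

\begin{theorem}[The count is sharp]\label{thm:sharp}
Let $n\ge2$, $m\ge1$ and $s\ge1$. Let $\ell_i\ge s$ with $\sum_i\ell_i<(n+m)s$. There are $m$ nondegenerate sources, each rejecting every competitor, and a nonempty open set of designs none of which is stable. For almost every design in this set, there are models with $s$ terms and wrong supports whose residuals on the noiseless data tend to zero.
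\end{theorem}

\begin{theorem}[Conditions on the dynamics]\label{thm:iff}
\leavevmode
\begin{enumerate}
\item For nondegenerate sources, a stable design exists if and only if every competitor is rejected by at least one source.
\item For $m=1$ and $s\ge2$, a stable design exists if and only if the source is nondegenerate and rejects every competitor.
\end{enumerate}
In both cases, if a stable design exists, then almost every design with $(n+1)s$ snapshots per source is stable.
\end{theorem}

We begin the proofs with two lemmas. Put
\[
u_e=(\log|x_{e,1}|,\dots,\log|x_{e,n}|),
\]
which is defined for almost every design, and define $\tilde u_e$ from $\tilde x_e$ in the same way. A \emph{block of radius $R$} for source $i$ is a linearly independent family of at most $s+1$ functions, chosen from $v_i$ and the Laurent monomials $(x^{(i)})^a$ with $a\in\Z^n$, $|a|\le R$. Sampling a block with $k$ members gives an $\ell_i\times k$ matrix.

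\begin{lemma}\label{lem:generic}
\leavevmode
\begin{enumerate}
\item For almost every design, all $k\times k$ submatrices of all sampled blocks with $k$ members are invertible.
\item Let the sources be nondegenerate, and let $\Delta$ be a nonzero polynomial on $(\R^n)^E$ that is affine in each of its $|E|$ vector arguments. Then $\Delta((u_e))\ne0$ for almost every design.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) After multiplication by a monomial, a block consists of linearly independent analytic functions $g_1,\dots,g_k$. The analytic function $\det(g_l(t_j))$ is then not identically zero, so its zero set has measure zero. There are countably many blocks.

(2) Write $\Delta=\beta+w\cdot u_e$, where $\beta$ and $w$ depend on the other snapshots. By induction on $|E|$, we have $(\beta,w)\ne0$ for almost all choices of the other times. By nondegeneracy, $\beta+w\cdot u_e$ then vanishes on no interval of times $t_e$, so it has countably many zeros. Fubini's theorem finishes the proof.
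\end{proof}

Next fix a nonempty set $J$ of sources and $1\le r\le s$. Consider the $(n+|J|)r$ real unknowns
\[
z=(A_q\in\R^n,\ b_q^i\in\R\ :\ 1\le q\le r,\ i\in J),
\]
and put $A_0=0$, $b_0^i=0$. A \emph{tie pattern} is a set $G\subset\bigcup_{i\in J}E_i$ of $(n+|J|)r$ snapshots, together with a pair $q_e\neq q_e'$ in $\{0,\dots,r\}$ for each $e\in G$. It defines the linear forms
\begin{equation}\label{eq:forms}
\Lambda_e(z;u)=(A_{q_e}-A_{q_e'})\cdot u_e+b^i_{q_e}-b^i_{q'_e},\qquad e\in G\cap E_i .
\end{equation}
These forms need not determine $z$, but they always determine one difference of slopes.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let the sources be nondegenerate. For almost every design there are $\kappa>0$ and a neighborhood $U$ of $(u_e)$ such that
\[
\min_{0\le q<q'\le r}|A_q-A_{q'}|\le\kappa\max_{e\in G}|\Lambda_e(z;\tilde u)|
\]
for all $J$, $r$, all tie patterns, all $z$, and all $\tilde u\in U$.
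\end{lemma}

\begin{proof}
There are finitely many patterns, so fix one. Let $M(u)$ be the square matrix of the forms \eqref{eq:forms}, regarded as a function of an arbitrary $u\in(\R^n)^E$.

Suppose first that the entries of $u$ are algebraically independent over $\Q$. We claim that, for some $q\ne q'$, the $n$ coordinates of $A_q-A_{q'}$ lie in the row space of $M(u)$. This is clear if $M(u)$ is invertible. Otherwise some row $e$ lies in the span of the other rows. Membership in that span is a system of affine equations in $u_e$, with coefficients in the field generated by the other snapshots. By algebraic independence, these equations are trivial. So row $e$ stays in the span when $u_e$ is replaced by any vector. Subtracting two such rows proves the claim for the pair $q_e,q'_e$.

Let $B$ be the matrix of $z\mapsto A_q-A_{q'}$, and let $d$ be the rank of $M(u)$ at this generic point. All minors of order $d+1$ of the matrix obtained by stacking $M$ and $B$ vanish there, so they vanish identically. Some minor $\Delta$ of $M$ of order $d$ is a nonzero polynomial. Wherever $\Delta(u)\ne0$, Cramer's rule gives $B=K(u)M(u)$ with $K$ continuous. Each $u_e$ occurs in at most one row, so $\Delta$ is affine in each $u_e$. Now apply Lemma~\ref{lem:generic}(2).
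\end{proof}

Fix a design for which the conclusions of Lemmas~\ref{lem:generic}(1) and~\ref{lem:rigid} hold. Let $\varphi(R)$ be the largest number in $(0,1]$ such that every sampled block of radius $R$ has the following two properties:
\begin{itemize}
\item each row has $\ell^1$ norm at most $1/(2\varphi(R))$;
\item each square submatrix $N$ that uses all columns satisfies $\|Nc\|_\infty\ge2\varphi(R)\|c\|_\infty$ for all $c$.
\end{itemize}
There are finitely many blocks of each radius, so $\varphi$ is well defined, and it is nonincreasing. Define
\begin{equation}\label{eq:radii}
R_0=0,\qquad R_{k+1}=R_k+\kappa\log\frac{2s}{\varphi(R_k)^2}.
\end{equation}
The next proposition shows that the finitely many blocks of radius $R_s$ control models of all degrees. It uses nothing about the $v_i$ except analyticity.

\begin{proposition}\label{prop:gap}
For such a design there is $\eta_0>0$ with the following property. If the noise level is $\eta_0$, and $C$ is a model whose support $T$ satisfies $|T|\le s$ and \eqref{eq:hyp}, then
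\[
\max_e|\rho_e(C)|>\varphi(R_s)/2 .
\]
\end{proposition}

\begin{proof}
Choose $\eta_0$ so small that $\tilde u\in U$ and, for $R=R_0,\dots,R_s$, the two properties above hold for the noisy blocks with the factors $2$ removed. Let $g$ be a combination of the members of a noisy block of such a radius $R$, with coefficient vector $c$. Then
\begin{equation}\label{eq:flat}
\varphi(R)\|c\|_\infty\le|g(e)|\le\|c\|_\infty/\varphi(R).
\end{equation}
The upper bound holds at every $e\in E_i$. The number of snapshots at which the lower bound fails is less than the number of members.

Suppose that $\max_e|\rho_e(C)|\le\varphi(R_s)/2$, and let $J=\{i\in J(T):\ell_i>s\}$. We prove the following statement by induction on $k=0,\dots,|T|$:
\begin{quote}
With $r=|T|-k$, there are a partition $T=T_0\cup T_1\cup\dots\cup T_r$, in which only $T_0$ may be empty, and centers $A_0=0$ and $A_q\in T_q$ for $q\ge1$, such that $|a-A_q|\le R_k$ for all $a\in T_q$.
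\end{quote}
For $k=0$, take $T_0=\emptyset$ and singletons. Assume the statement for some $k<|T|$, and write $\varphi=\varphi(R_k)$. For $i\in J$ and $e\in E_i$, split the residual as $\rho_e=\sum_{q=0}^r g_q(e)$, where
\[
g_0(e)=-\tilde v_e+\sum_{a\in T_0}c^{(i)}_a\tilde x_e^{\,a},\qquad
g_q(e)=\tilde x_e^{\,A_q}\sum_{a\in T_q}c_a^{(i)}\tilde x_e^{\,a-A_q}\quad(q\ge1).
\]
Let $h_q^i$ be the largest absolute value of a coefficient in $g_q$, so that $h^i_0\ge1$. Put $w_q(e)=h_q^i\,|\tilde x_e^{\,A_q}|$.

Since source $i$ rejects $T$, each $g_q/\tilde x^{A_q}$ is a combination of a block of radius $R_k$. By \eqref{eq:flat}, after discarding at most
\[
|T_0|+\sum_{q\ge1}(|T_q|-1)\le s-r
\]
snapshots of $E_i$, we have $\varphi\, w_q(e)\le|g_q(e)|\le w_q(e)/\varphi$ for all $q$. At a remaining snapshot, let $w_{q_e}(e)\ge w_{q'_e}(e)$ be the two largest weights. Since $w_{q_e}(e)\ge1$,
\[
\varphi\,w_{q_e}(e)\le|\rho_e|+\sum_{q\ne q_e}|g_q(e)|\le\frac\varphi2\,w_{q_e}(e)+\frac{s}{\varphi}\,w_{q'_e}(e).
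\]
Hence both weights are positive, and their ratio lies between $1$ and $2s/\varphi^2$. Put $b_q^i=\log(h_q^i/h_0^i)$ if $h^i_q>0$, and $b^i_q=0$ otherwise. Taking logarithms gives
\begin{equation}\label{eq:tie}
|\Lambda_e(z;\tilde u)|\le\log(2s/\varphi^2).
\end{equation}
By \eqref{eq:hyp}, the number of remaining snapshots is at least
\[
\sum_{i\in J}(\ell_i-s+r)\ge ns+|J|r\ge(n+|J|)r .
\]
They therefore contain a tie pattern. Lemma~\ref{lem:rigid} gives $q<q'$ with $|A_q-A_{q'}|\le R_{k+1}-R_k$. Merging $T_{q'}$ into $T_q$ and keeping the center $A_q$ completes the induction.

At the last step $T=T_0$. So for $i\in J$ the whole residual is a combination of one block of radius $R_s$. This block has at most $s+1\le\ell_i$ members, and one coefficient equals $-1$. By \eqref{eq:flat}, $|\rho_e|\ge\varphi(R_s)$ at some snapshot, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
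Apply Proposition~\ref{prop:gap} and take $\varepsilon=\min(\eta_0,\varphi(R_s)/2)$. Openness was noted in Section~\ref{sec:problem}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
If $\ell_i=(n+1)s$ for all $i$ and $J(T)\ne\emptyset$, then \eqref{eq:hyp} holds. This proves sufficiency and the final assertion. For necessity it is enough to show that almost every design is unstable, since the stable set is open.

Suppose that no source rejects a competitor $T$. For each source we find a polynomial supported in $T$ that exactly fits data with arbitrarily small noise. This is immediate if $v_i$ lies in the span of the monomials of $T$. Otherwise there is a relation supported in $T$. Let $P$ be one with the fewest terms. It has at least two terms, so some exponents $a,a'$ of $P$ satisfy $a_l\ne a'_l$ for some $l$. The polynomial $x_l\partial_lP-a_lP$ is nonzero, is supported in $T$, and has fewer terms. It is therefore not a relation, and $\partial_lP$ does not vanish identically along the source.

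For almost every design we thus have $P(x_e)=0$ and $\partial_lP(x_e)\ne0$ for all $e\in E_i$. For small $\theta\ne0$, we can solve $P(\tilde x_e)=\theta v_e$ with $\tilde x_e$ as close to $x_e$ as we wish. Then $P/\theta$ fits the data exactly. Since $S\not\subset T$, the design is unstable.

Now let $m=1$ and $s\ge2$, and suppose $\sum_l w_l\dot x_l/x_l=0$ with $w\ne0$. Then $\sum_l w_l\log|x_l|$ is locally constant. At a zero of a coordinate, the residue $\sum_lw_l\operatorname{ord}(x_l)$ vanishes, so this function extends continuously and is constant on $I_1$. By Dirichlet's approximation theorem, there are nonzero $d\in2\Z^n$ whose distances to the line $\R w$ tend to zero. For these, $x_e^d=K_d(1+o(1))$ with $K_d>0$ independent of $e$.

Pick $l$ with $d_l\neq0$. Multiplying each $x_{e,l}$ by a factor $1+o(1)$ moves the states onto the zero set of $P=x^b(x^d-K_d)$, at points where $\partial_lP\ne0$. Here $b$ is chosen so large that $P$ is a polynomial whose support is disjoint from $S$. As before, $P/\theta$ exactly fits nearby data.
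\end{proof}

We now return to the estimator \eqref{eq:model}.

\begin{corollary}\label{cor:estimator}
Suppose that the design is stable and that each $D_S^{(i)}$ has full column rank. There are $\eta_1,\gamma_0,K>0$, independent of $p$, with the following property. If the noise level is $\eta\le\eta_1$, if $K\eta^2<\gamma\le\gamma_0$, and if $\max_{a\in S}|a|\le p\le\infty$, then \eqref{eq:model} has a unique global minimizer $\widehat C$. Its support is $S$, and $\|\widehat C-C^*\|_\infty\le K\eta$.
\end{corollary}

\begin{proof}
For small $\eta$ and large $K$, the least-squares solution $\widehat C$ on $S$ is unique and lies within $K\eta$ of $C^*$. Moreover,
\[
F(\widehat C)\le F(C^*)\le K\eta^2+\gamma s<\gamma(s+1).
\]
Take $\gamma_0=\varepsilon^2/(s+1)$ and $\eta_1\le\varepsilon$. Any $C$ with $F(C)\le F(\widehat C)$ has at most $s$ nonzero rows and residuals at most $\varepsilon$. It therefore has support $S$ and equals $\widehat C$.
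\end{proof}

The rank hypothesis holds for almost every design in the last case of Theorem~\ref{thm:main}. Indeed, a relation supported in $S$ would express $v_i$ through a proper subset of $S$, which would be an unrejected competitor. So the monomials of $S$ form a block, and Lemma~\ref{lem:generic}(1) applies.

Data are often sampled with a constant time step. If one stable design exists, then by openness all sufficiently fine grids on the $I_i$ are stable, with a common $\varepsilon$. A fixed number of equally spaced snapshots also suffices.

\begin{proposition}\label{prop:grid}
Let the sources be nondegenerate, and let every competitor be rejected by some source. Let $\ell>ns(s+1)/2$, and suppose that no coordinate of $x^{(i)}$ vanishes on $[\tau_i,\tau_i+\ell h_0]\subset I_i$. Then the design with times $\tau_i+jh$, $1\le j\le\ell$, is stable for all but countably many $h\in(0,h_0)$.
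\end{proposition}

\begin{proof}
A space of analytic functions of dimension $k$ has a basis $g_l=(t-\tau_i)^{o_l}+\cdots$ with $o_1<\dots<o_k$. For distinct positive integers $j_1,\dots,j_k$,
\[
\det\big(g_l(\tau_i+j_\nu h)\big)=h^{o_1+\dots+o_k}\big(\det(j_\nu^{o_l})+O(h)\big).
\]
The generalized Vandermonde determinant on the right is nonzero by Descartes' rule of signs. Apply this to all blocks and to $1,\log|x_1|,\dots,\log|x_n|$. Outside a countable set of $h$, the conclusion of Lemma~\ref{lem:generic}(1) holds, and any $n+1$ of the $u_e$ from one source are affinely independent.

Repeat the proof of Proposition~\ref{prop:gap} with a single source $i\in J(T)$. At least $\ell-s+r>n\binom{r+1}{2}$ snapshots satisfy \eqref{eq:tie}, so $n+1$ of them have the same pair $\{q,q'\}$. Their affine independence persists under small noise. It bounds $|A_q-A_{q'}|$ by a constant times $\log(2s/\varphi^2)$, and this replaces Lemma~\ref{lem:rigid}.
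\end{proof}

These results depend on the use of monomials. For the tensor Chebyshev dictionary on $[-1,1]^n$, no finite design is stable. To see this, choose a large integer $k$ with $k\arccos x_{e,1}$ close to $2\pi\Z$ for all $e$, and raise the first index of every true term by $k$.

\section{Decision Method}\label{sec:decision}

We turn to the coercivity problem of \cite{STW}. We consider one source and omit the index $i$.

\begin{proposition}\label{prop:coercive}
Let $k\geq2$. If the source has a relation with at most $k$ terms, then for large $p$ no design makes $D$ coercive on $k$-sparse vectors. Otherwise, almost every design with $k$ snapshots does so for every finite $p$.

If there is no such relation and the source is nondegenerate, then almost every design with $(n+1)(k-1)$ snapshots has a stronger property. For each $b\in\N^n$ there is $\delta_b>0$, independent of $p$, such that $\|Dc\|_2\ge\delta_b|c_b|$ for all $k$-sparse $c$.
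\end{proposition}

\begin{proof}
The first statement is clear, and the second follows from Lemma~\ref{lem:generic}(1). For the third, apply Proposition~\ref{prop:gap} with $s=k-1$ and $v=x^b$, for each of the countably many $b$.
\end{proof}

This criterion still ranges over infinitely many supports, as do the hypotheses of Theorem~\ref{thm:main}. The last example in Section~\ref{sec:examples} shows that the degree of a shortest relation is not bounded in terms of its number of terms, $n$ and $\deg f$. Nevertheless the criterion is finite and effective.

A \emph{circuit} is a minimal subset of $\Z^n$ whose monomials are linearly dependent along the source. Let $\Gamma$ be the lattice of $a\in\Z^n$ for which $x^a$ is constant along the source. Two circuits are \emph{equivalent} if they agree modulo $\Gamma$ after a translation.

\begin{theorem}\label{thm:decide}
For $k\ge3$, every source has at most $\binom k2^{n(k-1)}$ inequivalent circuits with $k$ elements.

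Suppose that each source is given by a vector field with rational coefficients and a rational state at one time. Then there are algorithms that
\begin{enumerate}
\item compute $\Gamma$ and representatives of the circuits with $k$ elements;
\item decide whether a source has a relation with at most $k$ terms;
\item decide whether the hypotheses of Theorem~\ref{thm:main} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on an interval around a time $t_0$ on which no coordinate vanishes. Put $u_l(t)=\log(x_l(t)/x_l(t_0))$ and
\[
L=\{w\in\CC^n:w\cdot u\equiv0\}.
\]
Then $\Gamma=L\cap\Z^n$, and the source is nondegenerate exactly when $L=0$. Choose a complement $L'$ of $L$. Let $g$ be a polynomial that does not vanish identically along the source. Define $Z_r(g)$ to be the set of $a=(a_1,\dots,a_r)\in(L')^r$ for which
\begin{equation}\label{eq:family}
g(x(t)),\quad e^{a_1\cdot u(t)},\quad\dots,\quad e^{a_r\cdot u(t)}
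\end{equation}
is linearly dependent and every proper subfamily is independent.

\emph{Step 1: equations.} Let $\Lie=\sum_lf_l\partial_{x_l}$. The $j$th time derivative of $e^{w\cdot u}$ is $P_j(w,x)e^{w\cdot u}$, where
\[
P_0=1,\qquad P_{j+1}=\Lie P_j+\Big(\sum_lw_lf_l/x_l\Big)P_j .
\]
Up to a nonvanishing factor, the Wronskian of \eqref{eq:family} is therefore $W(a,x(t))$, for a polynomial $W$ of degree at most $\binom{r+1}2$ in $a$. Analytic functions are dependent exactly when their Wronskian vanishes identically. So, for any state $x^0$ on the source, the set $Y$ of $a$ for which \eqref{eq:family} is dependent is given by
\begin{equation}\label{eq:lie}
(\Lie^jW)(a,x^0)=0,\qquad j=0,1,2,\dots .
\end{equation}
The same reasoning applies to subfamilies. Hence $Z_r(g)$ is Zariski open in the algebraic set $Y\subset(L')^r$.

\emph{Step 2: finiteness.} If $Z_r(g)$ is infinite, it contains an irreducible locally closed curve $X$. On $X$ we have
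\[
g(x(t))=\sum_{j=1}^r c_j(a)e^{a_j\cdot u(t)}
\]
with unique nonzero coefficients $c_j(a)$. The Taylor coefficients of the exponentials at $t_0$ are polynomials in $a$, so the $c_j$ are rational functions on $X$ by Cramer's rule.

Put $a_0=0$, and group the indices $0,\dots,r$ according to whether $a_j-a_{j'}$ is constant on $X$. There are at least two groups. If $j$ and $j'$ lie in different groups, then two values of $a_j-a_{j'}$ differ by a nonzero vector of $L'$. So, for $t$ outside a discrete set, $(a_j-a_{j'})\cdot u(t)$ is nonconstant on $X$ for all such pairs.

Exponentials of rational functions on $X$ with nonconstant differences are linearly independent over $\CC(X)$. Indeed, divide a shortest relation by its first term and differentiate. By minimality, every remaining term $\psi e^{h}$ is constant. This is impossible, since $e^h$ has an essential singularity at a pole of $h$ on the smooth completion of $X$.

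Consequently the terms in each group cancel separately, for $t$ outside a discrete set and hence for all $t$. A group that does not contain $0$ gives a proper dependent subfamily of \eqref{eq:family}, which is a contradiction. Thus $Z_r(g)$ is finite, and its points are isolated in $Y$. B\'ezout's inequality gives
\[
|Z_r(g)|\le\binom{r+1}2^{nr}.
\]
A circuit with $k$ elements, translated to contain $0$ and reduced modulo $L$, gives a point of $Z_{k-1}(1)$. This proves the first assertion.

\emph{Step 3: algorithms.} We use the ascending chain of ideals generated by Lie derivatives, as in \cite{NY}. Using Gr\"obner bases, find the first $N$ for which $\Lie^{N+1}W$ belongs to the ideal $(W,\dots,\Lie^NW)$ of $\Q[a,x]$. Such an $N$ exists by Hilbert's basis theorem. This ideal is stable under $\Lie$, so the equations \eqref{eq:lie} with $j\le N$ imply the rest.

The same procedure, applied to the numerator of $\sum_lw_lf_l/x_l$, gives rational linear equations for $L$. We can thus compute $\Gamma$, choose a rational $L'$, and list the finite sets $Z_r(g)$ by elimination. Finding an integer point in $a_j+L$, if there is one, is a linear Diophantine problem. This proves (1). A relation with at most $k$ terms, $k\geq2$, exists exactly when $\Gamma\ne0$ or there is a circuit with between $3$ and $k$ elements. This proves (2).

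For (3), first test whether $L=0$ for each source. Suppose so, and let $g$ be the chosen component of the vector field of source $i$. This source fails to reject $T$ in exactly three cases: $v_i\equiv0$, or $T$ contains a circuit, or $T$ contains the entries of a point of some $Z_r(g)$ with $r\le s$. The first case is tested with the chain of ideals. The other two are finite disjunctions of linear systems in the elements of $T$. Hence the assertion that \eqref{eq:hyp} holds for all competitors is a sentence of Presburger arithmetic, which is decidable.
\end{proof}

\section{Examples}\label{sec:examples}

\noindent\textbf{Lorenz 3D.} Consider the family whose second component is tabulated in \cite{STW}:
\[
\dot x_1=10(x_2-x_1),\qquad \dot x_2=(24-4\alpha)x_1+\alpha x_2-x_1x_3,\qquad \dot x_3=x_1x_2-\tfrac83x_3 .
\]
The eigenvalues $\mu_1,\mu_2,\mu_3$ at the origin are $-8/3$ and $\frac12(\alpha-10\pm\sqrt{\alpha^2-140\alpha+1060})$. For transcendental $\alpha$ they are linearly independent over $\Q$, and a classical nonresonance argument applies. In linear eigencoordinates $y$,
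\[
\Lie^jy^a=(a\cdot\mu)^jy^a+\text{higher-order terms}.
\]
So the Wronskian of the monomials of degree at most $p$, as a polynomial in the initial state, has a nonzero Vandermonde determinant as its lowest coefficient. Almost every initial state therefore gives a source with no relation. Such a source is nondegenerate, because the rational functions $f_l/x_l$ are linearly independent.

For the second component, $n=s=3$. Theorem~\ref{thm:main} requires $12$ snapshots from one source, $24$ in total from five sources, or $4$ from each of nine sources. The full rank condition for five sources requires $175$ snapshots already at degree four.

\medskip
\noindent\textbf{Van der Pol Equation.} Let $\dot x_1=x_2$ and $\dot x_2=-x_1+\alpha x_2-\alpha x_1^2x_2$, with $\alpha\ne0$. By \cite{Odani}, the limit cycle is not contained in an algebraic curve, so no arc of it has a relation. The functions $f_1/x_1$ and $f_2/x_2$ are linearly independent. Hence almost any nine snapshots from an arc of the cycle identify the second equation stably, among all three-term polynomials. No transient data are needed.

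\medskip
\noindent\textbf{Sources That Succeed Only Together.} For an integer $N\ge2$, let
\[
\dot x_1=x_1,\qquad \dot x_2=(1-N)x_1+Nx_2,\qquad x(0)=(1,2).
\]
With $y=e^t$, we have $x_1=y$, $x_2=y+y^N$ and $v=\dot x_2=y+Ny^N$. The source is nondegenerate and has the relation $x_2-x_1-x_1^N$.

Suppose that $v$ is a combination of two monomials. Since $v\ne0$ at the nonzero complex roots of $y+y^N$, one monomial is a power of $x_1$. The other, $x_1^ax_2^b$, then has at most three terms as a polynomial in $y$, so $b\le2$. The case $b=2$ is impossible, because $y$ would have to be one of the three terms. Comparing terms for $b\le1$ shows that the unrejected competitors are exactly $\{x_1,x_1^N\}$ and $\{x_2,x_1^N\}$.

Thus no single source determines the support, even from its whole noiseless trajectory. By Theorem~\ref{thm:iff}, any two sources with different $N$ determine it stably from six generic snapshots each.

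\section{Conclusion}\label{sec:conclusion}

We showed that $(n+m)s$ snapshots identify a shared $s$-term polynomial law stably, whatever the degree of the dictionary, and that no smaller count works for all systems when $n\ge2$. We also reduced sparse coercivity along a trajectory to a finite condition, which is decidable for rational data. The guarantee concerns the global minimizer of \eqref{eq:model}, and we do not claim that iterative thresholding finds it. The margin $\varphi(R_s)/2$ is determined by finitely many matrices, but it may be very small, for instance near a limit cycle that almost satisfies a sparse relation. Its optimal size, and the sharp count for equally spaced times, remain open.

\section{Appendix}

\noindent Proof of Theorem~\ref{thm:sharp}. Deleting snapshots preserves both conclusions, by Fubini's theorem. So we may assume $\sum_i\ell_i=(n+m)s-1$.

\medskip
\noindent\emph{Part 1: the points.} Choose distinct unit vectors $\theta_1,\dots,\theta_s$ with positive entries, in order along an arc of a great circle. Put $H_0=0$ and $H_k(u)=\theta_k\cdot u-1$. We choose points of two kinds.
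\begin{itemize}
\item For $1\le k\le s$, take $n$ affinely independent points $p_{k,1},\dots,p_{k,n}$ on $\{H_k=0\}$, close to $\theta_k$. Assign to them the pair $(k,0)$.
\item For $2\le k\le s$, take a point $p_k'$ on $\{H_k=H_{k-1}\}$, close to a large multiple of $\theta_{k-1}+\theta_k$. Assign to it the pair $(k,k-1)$.
\end{itemize}
At each point, the two assigned functions are equal and strictly exceed all the others among $H_0,\dots,H_s$. Since $n\ge2$, none of the normals $\theta_k$ and $\theta_k-\theta_{k-1}$ is parallel to the last axis. We may therefore arrange that the points have distinct last coordinates. Turn each point into a state by exponentiating its coordinates. For the points $p'_k$, also change the sign of the first coordinate of the state.

\medskip
\noindent\emph{Part 2: the sources.} Let $\omega_1,\dots,\omega_{n-1}$ be real numbers that are linearly independent over $\Q$. By interpolation, choose nonzero polynomials $Q_l$ such that the curve
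\[
x_l=Q_l(x_n)+e^{\omega_lx_n}\quad(l<n),\qquad x_n>0,
\]
passes through all these states. With $g(x_n)=1+x_n+\dots+x_n^{s-1}$ and any $\lambda^{(i)}>0$, it is a trajectory of
\[
\dot x_n=\lambda^{(i)}g(x_n),\qquad
\dot x_l=\lambda^{(i)}g(x_n)\big(\omega_lx_l+Q_l'(x_n)-\omega_lQ_l(x_n)\big).
\]
Let source $i$ traverse an arc that contains the states. The component to be learned is the last one, so $v_i>0$.

The functions $x_n,e^{\omega_1x_n},\dots,e^{\omega_{n-1}x_n}$ are algebraically independent. Hence the sources have no relations and reject every competitor. For the same reason, a dependence among the $\dot x_l/x_l$ would give an identity of rational functions
\[
\sum_{l<n}w_l\Big(\omega_l+\frac{Q_l'(x_n)-\omega_lQ_l(x_n)}{x_l}\Big)+\frac{w_n}{x_n}=0.
\]
Since $Q'_l-\omega_lQ_l\ne0$, the poles force $w=0$. So the sources are nondegenerate.

\medskip
\noindent\emph{Part 3: the designs.} Sample every source at the states given by $p_{1,1},\dots,p_{s,1}$. Distribute the other $ns-1$ states among the sources, giving $\ell_i-s$ of them to source $i$. The assigned pairs define forms \eqref{eq:forms} with $r=s$. Their matrix $M(u)$ has $(n+m)s-1$ rows and $(n+m)s$ columns.

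Let $z$ lie in its kernel. The common snapshots give $b_k^i=-A_k\cdot p_{k,1}$, which does not depend on $i$. The affine function $A_k\cdot u+b^i_k$ vanishes at $p_{k,1},\dots,p_{k,n}$, so it equals $\sigma_kH_k$ for some $\sigma_k\in\R$. The snapshot at $p_k'$ gives $\sigma_k=\sigma_{k-1}$. Thus the kernel is spanned by the vector $z^0$ with $A_k=\theta_k$ and $b^i_k=-1$, and $M(u)$ is surjective.

For all $u$ near this configuration, $M(u)$ remains surjective. Its kernel is spanned by the vector $z(u)$ of signed maximal minors, which we scale by a fixed constant so that it is close to $z^0$. The slopes $A_k(u)$ remain distinct with positive entries, and the strict inequalities of Part 1 persist for the functions $A_k\cdot u_e+b_k^i$. Take an open set of designs around ours in which this holds and the states keep their signs.

For nonzero $\zeta\in\Z^{ns}$, the polynomial $\zeta\cdot(A_1(u),\dots,A_s(u))$ is affine in each $u_e$. It is not identically zero. Indeed, every $z$ close to $z^0$ spans the kernel of some nearby $M(u)$, obtained by moving each $u_e$ onto the hyperplane $\Lambda_e(z;\cdot)=0$. By Lemma~\ref{lem:generic}(2), the $ns$ entries of $A_1,\dots,A_s$ are linearly independent over $\Q$ for almost every design in our open set. Fix such a design, and write $z=z(u)$.

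\medskip
\noindent\emph{Part 4: the wrong models.} By surjectivity, choose $\bar z=(\bar A_k,\bar b^i_k)$ such that $\Lambda_e(\bar z;u)=\log v_e$ at the snapshots of the first kind and $\Lambda_e(\bar z;u)=0$ at those of the second kind. Apply Kronecker's theorem on $\R^{ns}/2\Z^{ns}$. It gives a sequence $\tau\to\infty$ and vectors $a_k=a_k(\tau)\in\Z^n$ with
\[
a_k-(\tau A_k+\bar A_k)\to0,\qquad a_{k,1}\equiv k\pmod 2 .
\]
For large $\tau$ the $a_k$ are distinct and lie in $\N^n\setminus S$. Put $c_k^i=\exp(\tau b_k^i+\bar b^i_k)$ and $Y_k(e)=c_k^ix_e^{a_k}$ for $e\in E_i$. Then
\[
\log|Y_k(e)|=\tau(A_k\cdot u_e+b^i_k)+\bar A_k\cdot u_e+\bar b_k^i+o(1).
\]
At a snapshot with pair $(k,0)$, we get $Y_k(e)\to v_e$, while the other terms tend to zero. At the snapshot with pair $(k,k-1)$, we get $|Y_k(e)|\to\infty$. The parity condition gives $Y_{k-1}(e)/Y_k(e)\to-1$ there, and the other terms are $o(|Y_k(e)|)$.

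It remains to make the cancellation exact at the snapshots of the second kind. Replace $c_k^i$ by $c^i_k(1+\delta^i_k)$ and require zero residual at these $s-1$ snapshots. After division by $Y_k(e)$, this is a linear system for $\delta$. Its coefficients and right-hand side converge to those of
\[
\delta_k^{i(k)}-\delta_{k-1}^{i(k)}=0,\qquad 2\le k\le s,
\]
where $i(k)$ is the source that received $p'_k$. The limiting system has full row rank, so there are solutions $\delta\to0$. This correction does not change the limits at the snapshots of the first kind.

We have found models with supports $\{a_1,\dots,a_s\}\ne S$ whose residuals on the noiseless data tend to zero. So almost every design in our open set is unstable. Since the stable designs form an open set, none of the designs in it is stable. \qed

\end{document}
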